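# Tracking Hidden Shifts in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems with a known model class, in which an adaptive adversary changes the true model an unknown number $L$ of times. For oblivious changes, regret $\tilde O(\sqrt{(L+1)T})$ is attainable without knowing $L$. For adaptive changes, only isolated positive and negative results were known.

We first determine the achievable regret guarantees, up to one logarithmic factor, for every finite class satisfying a mild regularity condition. Unless the class admits regret $\tilde O(L+1)$, the multiplicative price of not knowing $L$ is $1$, $T^{1/14}$ or $T^{1/6}$, and an explicit criterion decides which. Our algorithm extends the *regret tracking* of Suk and Kim (2025) to problems whose optimal reward is unknown.

We next treat the unstructured Gaussian bandit and show that its price is $T^{1/10}$, up to logarithmic factors. Gaussian and Bernoulli rewards therefore have different regret exponents under adaptive changes.

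## 1 Introduction

In a structured bandit, an agent repeatedly chooses an action and observes feedback generated by an unknown model from a known class. When the model can change, the agent must keep exploring, and the right amount of exploration depends on the number of changes $L$. That number is rarely known.

If the changes are fixed in advance, not knowing $L$ costs only logarithmic factors (Auer et al., 2019; Wei and Luo, 2021; Suk and Kpotufe, 2022). These algorithms rely on randomly timed bursts of exploration. An adaptive adversary can defeat a burst by undoing its change as soon as the burst begins.

Suk and Kim (2025) nevertheless obtained optimal parameter-free bounds against an adaptive adversary, in infinite-armed bandits. There the best mean reward is known to be $1$, so a reward $Y$ gives the unbiased regret estimate $1-Y$. Their algorithm restarts whenever the sum of these estimates exceeds what a stationary environment would produce.

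We ask a question that their paper does not consider: *which model classes allow parameter-free learning under adaptive changes, and what is the cost in the others?* We show that the answer is determined by how accurately the agent can estimate its own regret.

### 1.1 More on Related Works

The closest negative result is due to Marinov and Zimmert (2021). They show that no bandit algorithm has optimal switching regret for every number of switches against an adaptive adversary. Qian and Wei (2026) extend this to deterministic losses. Both works require low static regret in changing environments, which we do not. Our lower bounds build on the idea, used in this line of work, of withdrawing a change once it has been sampled.

On the positive side, Rumi et al. (2026) handle adaptive adversaries in unconstrained linear bandits, and M. Zhang (2026) treats switching regret against oblivious adversaries. For general classes and adaptive changes, the best guarantee we know is that of a fixed-share learner with a fixed tuning (Auer et al., 2002). It has regret $\tilde O(n+(L+1)T/n)$ for a chosen $n$, which amounts to a price of $T^{1/6}$.

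Our protocol follows Foster et al. (2021). The "bad set" used below goes back to Agrawal et al. (1989), and we borrow the term *self-identifiable* from Slivkins et al. (2025). As in the classification of partial monitoring games (Bartók et al., 2014), we fix the class and study growth in $T$.

### 1.2 Contributions

- We assign each finite class an index, and we prove upper and lower bounds that match for every $L$ and every target stationary regret (Theorems 2 and 4).
- We show that fixed tuning can be beaten polynomially exactly when a *regret tracker* exists (Lemma 3 and Corollary 5).
- We prove matching bounds for the standard Gaussian bandit (Theorem 6).

| Class | How regret can be tracked | Index $\gamma$ | Price |
|---|---|---|---|
| Finite, self-identifiable | without exploring | none | regret is $\tilde O(L+1)$ |
| Finite | by exploring, with no false alarms | $0$ | $1$ |
| Finite | by exploring, with noise | $1/2$ | $T^{1/14}$ |
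| Finite | not at all | $1$ | $T^{1/6}$ |
| All Gaussian means | from squared residuals | $2/3$ | $T^{1/10}$ |

The row $\gamma=1$ is the analogue of the earlier impossibility results. To our knowledge, the criterion and the rows $\gamma\in\{0,1/2,2/3\}$ are new.

## 2 Setup

### 2.1 Non-Stationary Structured Bandits

There are $K$ actions and a known class $\Theta$. A model $\theta\in\Theta$ assigns each action $a$ an observation law $P_{\theta,a}$, and distinct models differ on some action. The reward is a known function of the action and observation, with mean $\mu_\theta(a)\in[0,1]$. Write $\mu^*_\theta:=\max_a\mu_\theta(a)$ and $\delta_\theta(a):=\mu^*_\theta-\mu_\theta(a)$. Observations may contain more than the reward, so this covers side observations, contextual bandits and episodic reinforcement learning with finitely many policies.

In round $t$, the adversary picks $\theta_t\in\Theta$, possibly at random, knowing everything that happened in earlier rounds. The agent then draws $a_t$ and observes $O_t\sim P_{\theta_t,a_t}$. The regret and the realized number of changes are
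$$\mathbf R_T:=\sum_{t=1}^T\delta_{\theta_t}(a_t),\qquad L:=\sum_{t=2}^T\mathbf 1\{\theta_t\ne\theta_{t-1}\}.$$
For a fixed algorithm and an integer $0\le L<T$, let $\mathcal R(L)$ be the supremum of $\mathbb E\,\mathbf R_T$ over adversaries that never make more than $L$ changes.

Logarithms are natural, constants depend only on the class, and $T$ exceeds a class-dependent constant.

### 2.2 The Index of a Class

Through Section 4, $\Theta$ has finite size $M\ge2$. Let $A_\theta$ be the set of optimal actions of $\theta$, and define
$$F_\theta:=\{\theta':P_{\theta',a}=P_{\theta,a}\text{ for all }a\in A_\theta\},\qquad B_\theta:=\{\theta'\in F_\theta:\mu^*_{\theta'}>\mu^*_\theta\}.$$
An agent playing $A_\theta$ cannot see a change within $F_\theta$. Such a change causes regret exactly when it lands in the *bad set* $B_\theta$.

A *probe* plays a uniformly random action. Let $Q_\theta$ be the law of a probe's action and observation. For a distribution $w$ on models, let $Q_w:=\sum_{\theta'}w(\theta')Q_{\theta'}$. A *mask* for $\theta$ is a distribution $w$ on $F_\theta$ with $w(B_\theta)>0$ and $Q_w=Q_\theta$.

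**Definition 1 (Index).** The class is *self-identifiable* if every $B_\theta$ is empty. Otherwise its index is:

- $\gamma=1$ if some model has a mask;
- $\gamma=1/2$ if no model has a mask, but $Q_{\theta'}\ll Q_\theta$ for some $\theta$ and some $\theta'\in B_\theta$;
- $\gamma=0$ in all other cases.

**Assumption 1.** Whenever $Q_{\theta'}\ll Q_\theta$, the divergence $\chi^2(Q_{\theta'}\|Q_\theta)$ is finite.

This holds for all finite observation spaces and for Gaussian rewards with a common variance. Only the lower bound uses it. Our rates are expressed through
$$\Psi_\gamma(n,L):=\sqrt{LT}+\frac Tn\,(L\wedge n^\gamma).$$

## 3 Regret Lower Bounds

**Theorem 2.** Let $\Theta$ have index $\gamma$ and satisfy Assumption 1, and let $n\in[1,T]$. Every algorithm with $\mathcal R(0)\le n$ has
$$\mathcal R(L)=\Omega(\Psi_\gamma(n,L))\qquad\text{for all }L<T.$$

*Proof (outline; details in Appendix A).* Under a fixed $\theta$, the algorithm leaves $A_\theta$ only $O(n)$ times. After each such round, the adversary redraws the model, choosing a bad one with probability of order $s$. This uses $O(sn)$ changes. If the algorithm does not notice, it causes regret $\Omega(sT)$. With a mask the algorithm never notices, and with an absolutely continuous bad model it does not notice when $s\lesssim n^{-1/2}$. ∎

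## 4 A Tracking Algorithm for Finite Classes

### 4.1 Intuition

Suppose the agent holds a candidate model, plays that model's optimal actions, and probes at rate $n/T$. Each change then costs $\tilde O(T/n)$. If the agent could observe its regret, it could double $n$ whenever the regret exceeded $n$. This would stop near the ideal value $\sqrt{LT}$.

**Key Challenges:**

(a) The optimal reward is unknown and may rise invisibly, so rewards alone do not reveal regret.

(b) The adversary may end each change after one probe, so individual changes need not be detectable.

### 4.2 Regret Trackers

We replace the statistic $1-Y$ by a function of the probe's outcome. Summing it pools evidence across many short changes.

**Lemma 3.** A model $\theta$ has no mask if and only if there is a bounded function $g_\theta$ with
$$\int g_\theta\,dQ_\theta=0,\qquad\int g_\theta\,dQ_{\theta'}\ge\mathbf 1\{\theta'\in B_\theta\}\quad\text{for all }\theta'\in F_\theta.\tag{1}$$
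If $\gamma=0$, we may take $g_\theta\ge0$.

*Proof.* The signed measures $v_{\theta'}:=Q_{\theta'}-Q_\theta$, for $\theta'\in F_\theta$, span a finite-dimensional space. Bounded functions separate signed measures, so every linear functional on this space is integration against a bounded function.

By Farkas' lemma, the system $\int g\,dv_{\theta'}\ge\mathbf 1\{\theta'\in B_\theta\}$ is infeasible exactly when some $y\ge0$ has $\sum y(\theta')v_{\theta'}=0$ and $y(B_\theta)>0$. After normalization, such a $y$ is a mask. Centering a feasible $g$ under $Q_\theta$ gives (1).

If $\gamma=0$, each $\theta'\in B_\theta$ gives positive mass to some $Q_\theta$-null set. Take a large multiple of the indicator of the union of these sets. ∎

When $\gamma<1$, fix such trackers, nonnegative if $\gamma=0$. When $\gamma=1$ or the class is self-identifiable, set $g_\theta\equiv0$ and omit the restart test below.

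To choose the candidate we use a tempered posterior (T. Zhang, 2006) with fixed share (Herbster and Warmuth, 1998). Let $p_{\theta,a}$ be densities with respect to a common measure. Start from the uniform $\pi_1$ and update
$$\tilde\pi_t(\theta)\propto\pi_t(\theta)\sqrt{p_{\theta,a_t}(O_t)},\qquad\pi_{t+1}(\theta)=(1-T^{-3})\tilde\pi_t(\theta)+\frac{T^{-3}}M.\tag{2}$$

> **Algorithm 1: Probe and Track**
>
> **Input:** $n\in[1,T]$. The values $t_0=O(\log T)$ and $C_1$ are set in Appendix B.
>
> **Initialize:** episode $\ell=1$, budget $n_1=n$, and $G=0$.
>
> For $t=1,\dots,T$:
> 1. Choose $\hat\theta_t\in\arg\max\pi_t$. Set $\varepsilon_t=1$ if $t\le t_0$, and $\varepsilon_t=n_\ell/T$ otherwise.
> 2. Draw $\xi_t\sim\mathrm{Bernoulli}(\varepsilon_t)$. Probe if $\xi_t=1$, and otherwise play uniformly from $A_{\hat\theta_t}$.
> 3. Apply (2). If $t>t_0$, add $X_t:=\xi_t\,g_{\hat\theta_t}(a_t,O_t)$ to $G$.
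> 4. **Restart test:** if $G\ge C_1(n_\ell^2/T+n_\ell^\gamma)\log T$, start a new episode with $n_{\ell+1}=2n_\ell\wedge T$ and $G=0$.

### 4.3 Regret Upper Bound

**Theorem 4.** Against any adaptive adversary, with probability $1-O(1/T)$, Algorithm 1 satisfies
$$\mathbf R_T=O\big((n+\Psi_\gamma(n,L))\log T\big),$$
where $L$ is the realized number of changes. For a self-identifiable class and $n=1$, the bound is $O((L+1)\log T)$.

*Proof (outline; details in Appendix B).*

**• Restarts certify changes.** Each change yields $O(\log T)$ probes under a wrong candidate, and only those probes give $G$ a drift. A restart therefore implies $n_\ell\le\sqrt{LT}$.

**• The test bounds regret.** By (1), $(T/n_\ell)G$ bounds the time spent in the bad set, up to an error $\tilde O(Tn_\ell^{\gamma-1}+L)$. When $\gamma=0$, this uses the self-bounding argument of Suk and Kim. ∎

The self-identifiable bound is tight up to the logarithm, unless one action is optimal in every model. To see this, draw the model uniformly in each of the first $L+1$ rounds.

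For all other classes, Theorems 2 and 4 show that an agent knowing $L\ge1$ has optimal regret $\tilde\Theta(\sqrt{LT})$, attained with $n=\sqrt{LT}$. We therefore define
$$\mathrm{Price}(T):=\inf_{\text{algorithms}}\ \max_{0\le L<T}\frac{\mathcal R(L)}{\sqrt{(L+1)T}}.$$

**Corollary 5.** Under Assumption 1, a class of index $\gamma$ has $\mathrm{Price}(T)=\tilde\Theta\big(T^{\gamma/(8-2\gamma)}\big)$.

*Proof.* Let $n=T^{2/(4-\gamma)}$, so that $n/\sqrt T=\sqrt T\,n^{\gamma/2-1}=T^{\gamma/(8-2\gamma)}$. The upper bound follows from Theorem 4 and $L\wedge n^\gamma\le\sqrt L\,n^{\gamma/2}$. For the lower bound, either $\mathcal R(0)>n$, or Theorem 2 applies with $L=\lceil n^\gamma\rceil$. ∎

## 5 Tracking Regret in Gaussian Bandits

Now fix $K\ge2$. The adversary picks any mean vector $\mu_t\in[0,1]^K$, and the agent observes $Y_t\sim N(\mu_t(a_t),1)$. This class is infinite and has arbitrarily small gaps.

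### 5.1 A Tracker from Squared Residuals

Since the variance is known, $(Y_t-\hat\mu_t(a_t))^2-1$ is an unbiased estimate of the squared error of a prediction $\hat\mu_t$. This device is classical in risk estimation (see Li, 1989). Under inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), squared error controls regret. Combining the two gives a tracker. A floor $D$ on the estimated gaps keeps its variance small.

> **Algorithm 2: Residual Tracking**
>
> **Input:** $n\in[\sqrt T,T]$. The constant $C_2$ is set in Appendix C.1.
>
> **Initialize:** $\ell=1$, $n_1=n$, $G=0$. Run (2) on the grid $\{0,1/T,\dots,1\}^K$.
>
> For $t=1,\dots,T$:
> 1. Let $\hat\mu_t$ be the mean of $\pi_t$, and let $\hat\delta_t(a)=\max_{a'}\hat\mu_t(a')-\hat\mu_t(a)$. Set $\varepsilon=n_\ell/T$ and $D=\varepsilon\vee n_\ell^{-1/3}$.
> 2. Fix one maximizer of $\hat\mu_t$. Give every other arm probability $q_t(a)=\varepsilon/(K(\hat\delta_t(a)+\varepsilon))$, and give the maximizer the rest. Play $a_t\sim q_t$.
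> 3. Add $X_t:=\dfrac{(Y_t-\hat\mu_t(a_t))^2-1}{q_t(a_t)(\hat\delta_t(a_t)+D)}$ to $G$.
> 4. **Restart test:** if $n_\ell<T$ and $G\ge2C_2TD\log T$, start a new episode with $n_{\ell+1}=2n_\ell\wedge T$ and $G=0$.

### 5.2 Regret Bounds

**Theorem 6.** Let $n\in[\sqrt T,T]$.

(a) Against any adaptive adversary, with probability $1-O(1/T)$, Algorithm 2 has $\mathbf R_T=O((n+\Psi_{2/3}(n,L))\log T)$.

(b) Every algorithm with $\mathcal R(0)\le n$ has $\mathcal R(L)=\Omega(\Psi_{2/3}(n,L)/\log^6T)$ for all $L<T$.

By the proof of Corollary 5, it follows that $\mathrm{Price}(T)=\tilde\Theta(T^{1/10})$.

*Proof (outline; details in Appendix C).*

**• Upper bound.** The floor costs regret $TD$, and the tracker fluctuates by about $T/\sqrt{nD}$. These balance at $D=n^{-1/3}$.

**• Lower bound.** The adversary shifts a nearly optimal arm by $\pm2\Delta$ and holds the shift for about $\Delta^{-2}$ pulls. On its own, this would create detectable correlations. The adversary cancels them using shifts that are twice as large, four times as rare and four times as short. It cancels the correlations of those in the same way, and so on. The agent's posterior mean of the shift stays exactly zero. ∎

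## 6 Comparing the Regimes

Two Bernoulli arms suffice to realize all three finite indices. Fix the first arm's mean at $1/2$, and let the second arm's mean range over a set $S$.

- For $S=\{0,3/4\}$, a single success refutes the lower value, so $\gamma=0$.
- For $S=\{1/4,3/4\}$, the evidence is only statistical, so $\gamma=1/2$.
- For $S=\{0,1/4,3/4\}$, the identity $\frac14=\frac23\cdot0+\frac13\cdot\frac34$ gives a mask, so $\gamma=1$.

Lower bounds pass to larger classes, so unstructured Bernoulli bandits have price $\Omega(T^{1/6})$. In contrast, a nontrivial mixture of unit-variance Gaussians has variance above one. Every finite Gaussian class is therefore self-identifiable or has price $\tilde\Theta(T^{1/14})$. Finally, a finite class whose models share one optimal value is always self-identifiable, which parallels the setting of Suk and Kim.

We have not optimized the dependence on the class, and Theorem 6(a) requires the variance to be known. A classification of all infinite classes remains open.

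## Appendix A: Lower Bound for Finite Classes (Proof of Theorem 2)

Assume $L\ge1$, and let $\Delta$ be the smallest positive gap in the class. Fix $\theta$ with $B_\theta\neq\emptyset$, chosen to witness the index when $\gamma>0$.

Call a round *costly* if $a_t\notin A_\theta$. A costly round has gap at least $\Delta$ under $\theta$. Any other round has gap at least $\Delta$ under every model in $B_\theta$, and its observation has the same law under all of $F_\theta$.

### A.1 Oblivious Changes

This step follows Garivier and Moulines (2011). Consider a block of $H$ rounds, conditional on the past. Let $N$ be the number of costly rounds when the model is $\theta$ throughout the block. The other rounds form at most $N+1$ runs, with lengths $l_i$ summing to $H-N$.

Now switch to some $\theta'\in B_\theta$ at a uniformly random round of the block. The two experiments can be coupled until the next costly round. The expected regret after the switch is therefore at least
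$$\frac\Delta H\,\mathbb E\sum_i\frac{l_i^2}2\ge\Delta\,\mathbb E\,\phi_H(N),\qquad\phi_H(N):=\frac{(H-N)^2}{2H(N+1)}.$$
Splitting on whether $N\ge\sqrt H/2$ shows that $N+\phi_H(N)\ge\sqrt H/12$. Hence switching with probability $1/2$ forces regret $\Delta\sqrt H/24$ in the block.

Use $\lceil L/2\rceil$ blocks of length $\lfloor T/\lceil L/2\rceil\rfloor$, returning to $\theta$ between blocks. This makes at most $L$ changes and gives $\mathcal R(L)=\Omega(\sqrt{LT})$.

If $n>\Delta T/18$, then $LT/n=O(\sqrt{LT})$ and we are done. So assume $n\le\Delta T/18$. From now on, $N$ counts costly rounds over the whole horizon, so $\mathbb E_\theta N\le n/\Delta$. Since $\phi_T$ is convex and decreasing on $[0,T]$,
$$\mathcal R(1)\ge\Delta\,\phi_T(n/\Delta)=\Omega(T/n).$$
This settles the cases $\gamma=0$ and $L=1$.

### A.2 Adaptive Changes

Let $\gamma>0$ and $L\ge2$. If $\gamma=1$, let $w$ be a mask. Otherwise let $w$ be the point mass on a bad model with $Q_{\theta'}\ll Q_\theta$. Put $\chi:=K\chi^2(Q_w\|Q_\theta)$, which is finite, and zero for a mask. Define
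$$m:=\lceil8n/\Delta\rceil\le T/2,\qquad k:=\lfloor L/2\rfloor,\qquad s:=1\wedge\frac k{8m}\wedge(8m\chi)^{-1/2}.$$
Then $s=\Omega((L\wedge n^\gamma)/n)$.

Draw $\vartheta_0,\dots,\vartheta_{m-1}$ independently. Each equals $\theta$ with probability $1-s$ and is otherwise drawn from $w$. Set $\vartheta_j=\theta$ for $j\ge m$. *Stage $j$* consists of the rounds preceded by exactly $j$ costly rounds, and the adversary uses $\vartheta_j$ in that stage.

Generate all non-costly observations from $\theta$, which is valid because $\vartheta_j\in F_\theta$. Then $\vartheta_j$ enters the trajectory only through the observation that ends stage $j$. Given the agent's past and its action $a$, that observation has law $(1-s)P_{\theta,a}+s\sum_{\theta'}w(\theta')P_{\theta',a}$ for $j<m$. Its KL divergence from $P_{\theta,a}$ is at most its $\chi^2$ divergence, which is at most $s^2\chi$.

By the chain rule and Pinsker's inequality, the agent's history is within total variation $1/4$ of its law under $\theta$. Markov's inequality then gives $\mathbb P(N\ge m)\le1/8+1/4$.

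Let $J_j:=|\{i<j:\vartheta_i\ne\theta\}|$, so that $\mathbb P(J_m\ge k)\le sm/k\le1/8$. The actual adversary replaces $\vartheta_j$ by $\theta$ once $J_j\ge k$, and so makes at most $2k\le L$ changes. Let $D_j$ count the non-costly rounds of stage $j$ in the unmodified experiment. The pair $(D_j,J_j)$ is independent of $\vartheta_j$, so
$$\mathcal R(L)\ge\Delta\sum_{j<m}\mathbb E\big[D_j\mathbf 1\{J_j<k\}\mathbf 1\{\vartheta_j\in B_\theta\}\big]=\Delta\,s\,w(B_\theta)\,\mathbb E\sum_{j<m}D_j\mathbf 1\{J_j<k\}.$$
The event $\{N<m,\ J_m<k\}$ has probability at least $1/2$. On it, the last sum equals $T-N\ge T/2$. Thus $\mathcal R(L)=\Omega(sT)$. ∎

## Appendix B: Analysis of Algorithm 1 (Proof of Theorem 4)

Assume $T\ge M\vee3$. Let $\mathbb E_t$ condition on all earlier rounds and on $\theta_t$, and let $q_t$ be the conditional law of $a_t$. Write $H^2(P,P'):=1-\int\sqrt{dP\,dP'}$, and let $h$ be the smallest nonzero value of $H^2(P_{\theta,a},P_{\theta',a})$. Set
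$$\kappa:=\frac{MK}h,\quad b:=1\vee\max_\theta\|g_\theta\|_\infty,\quad t_0:=\Big\lceil\frac{3K\log T}h\Big\rceil,\quad C_1:=9b\kappa+7b.$$

### B.1 The Candidate Is Rarely Wrong

**Lemma 7.** Let $\Lambda:=6\kappa(L+1)\log T$. With probability at least $1-5/T$,
$$\sum_t\mathbf 1\{\theta_t\notin F_{\hat\theta_t}\}\le\Lambda,\qquad\sum_t\varepsilon_t\mathbf 1\{\theta_t\ne\hat\theta_t\}\le\Lambda,$$
and, if $L=0$, then $\hat\theta_t=\theta_t$ for all $t>t_0$.

*Proof.* Define
$$Z_t:=\sum_\theta\pi_t(\theta)\sqrt{\frac{p_{\theta,a_t}(O_t)}{p_{\theta_t,a_t}(O_t)}}=\frac{\pi_t(\theta_t)}{\tilde\pi_t(\theta_t)},\qquad h_t:=\sum_{a,\theta}q_t(a)\pi_t(\theta)H^2(P_{\theta,a},P_{\theta_t,a}).$$
Since $\mathbb E_tZ_t=1-h_t$, the running product of $Z_te^{h_t}$ is a supermartingale. So with probability at least $1-1/T$,
$$\sum_th_t\le\log T-\sum_t\log Z_t.\tag{3}$$
We have $\tilde\pi_t\le\pi_{t+1}/(1-T^{-3})$ and $\pi_t\ge1/(MT^3)$. Telescoping over each interval on which $\theta_t$ is constant gives
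$$\sum_t\log\frac{\tilde\pi_t(\theta_t)}{\pi_t(\theta_t)}\le(L+1)\big(\log(MT^3)+1\big).\tag{4}$$
Thus $\sum_th_t\le6(L+1)\log T$.

Now $\pi_t(\hat\theta_t)\ge1/M$. Each action in $A_{\hat\theta_t}$ has probability at least $1/K$, and every action has probability at least $\varepsilon_t/K$. Hence $h_t\ge1/\kappa$ when $\theta_t\notin F_{\hat\theta_t}$, and $h_t\ge\varepsilon_t/\kappa$ when $\theta_t\ne\hat\theta_t$. This proves both inequalities.

For the last claim, let $U_t:=\mathbf 1\{\theta_1=\dots=\theta_t\}\,(1/\pi_t(\theta_1)-1)$. The update (2) gives
$$\mathbb E_tU_{t+1}\le\frac{(1-\varepsilon_th/K)U_t+T^{-3}}{1-T^{-3}}.$$
Since $U_1\le T$ and $\varepsilon_t=1$ for $t\le t_0$, we get $\mathbb EU_t\le4/T^2$ for all $t>t_0$. If $L=0$ and $\hat\theta_t\ne\theta_t$, then $U_t\ge1$. Markov's inequality and a union bound finish the proof. ∎

### B.2 Concentration of the Tracker

Suppose $\gamma<1$. From here on, episodes exclude the first $t_0$ rounds. Let $m_t:=\int g_{\hat\theta_t}\,dQ_{\theta_t}$, so that $\mathbb E_tX_t=\varepsilon_tm_t$. By (1),
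$$\mathbf 1\{\theta_t\in B_{\hat\theta_t}\}-b\,\mathbf 1\{\theta_t\notin F_{\hat\theta_t}\}\le m_t\le b\,\mathbf 1\{\theta_t\ne\hat\theta_t\}.\tag{5}$$
For an interval $I$, put $G_I:=\sum_{t\in I}X_t$ and $\bar G_I:=\sum_{t\in I}\varepsilon_tm_t$.

Use the predictable rate $\eta:=1/(2bn_\ell^\gamma)$, where $\ell$ is the current episode. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_te^{\pm\eta X_t}\le\exp(\pm\eta\,\mathbb E_tX_t+\eta^2\,\mathbb E_tX_t^2).$$
Apply Markov's inequality to the resulting supermartingales, with a union bound over intervals and signs. With probability at least $1-2/T$, every interval inside an episode satisfies
$$|G_I-\bar G_I|\le\eta\sum_{t\in I}\mathbb E_tX_t^2+\frac{3\log T}\eta.$$
The sum of second moments is always at most $b^2n_\ell$. When $\gamma=0$, it is also at most $b\,\bar G_I$, because $X_t\ge0$. For both $\gamma=0$ and $\gamma=1/2$ we obtain
$$|G_I-\bar G_I|\le\tfrac12(\bar G_I)_++7b\,n_\ell^\gamma\log T.\tag{6}$$

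### B.3 Summing over Episodes

Work on the events above. By (5) and Lemma 7, $\bar G_I\le b\Lambda$. If episode $\ell$ ends in a restart, then (6) gives
$$C_1(n_\ell^2/T+n_\ell^\gamma)\le9b\kappa(L+1)+7b\,n_\ell^\gamma.$$
By the choice of $C_1$, this implies $n_\ell\le\sqrt{LT}<T$. Every budget is therefore at most $\bar n:=n\vee2\sqrt{LT}$. The budgets double, except possibly at the last restart.

Let $W:=|\{t>t_0:\theta_t\in B_{\hat\theta_t}\}|$. Over a whole episode $I$, the sum $G_I$ exceeds the restart threshold by at most $b$. So (6) yields
$$\sum_{t\in I}m_t=\frac T{n_\ell}\bar G_I\le O\big((n_\ell+Tn_\ell^{\gamma-1})\log T\big).$$
Summing the geometric series and using (5) and Lemma 7,
$$W\le O\big((\bar n+Tn^{\gamma-1})\log T\big)+b\Lambda.\tag{7}$$
When $\gamma=1$, there are no restarts and (7) is trivial. For every index, Lemma 7 also gives $W\le\Lambda T/n$, and $W=0$ when $L=0$. Hence
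$$W=O\big((LT/n)\log T\big).\tag{8}$$

A round without a probe has zero regret if $\theta_t\in F_{\hat\theta_t}\setminus B_{\hat\theta_t}$. Therefore
$$\mathbf R_T\le t_0+\sum_{t>t_0}\xi_t+\Lambda+W.$$
Since $\mathbb E_te^{\xi_t}\le e^{2\varepsilon_t}$, with probability at least $1-1/T$ the sum is at most $2\sum_{t>t_0}\varepsilon_t+\log T\le2\bar n+\log T$. Combining this with (7), (8) and $L\le\sqrt{LT}$ proves the first claim.

For a self-identifiable class with $n=1$, we have $W=0$ and $\sum_{t>t_0}\varepsilon_t\le1$. This proves the second claim. ∎

## Appendix C: Gaussian Bandits (Proof of Theorem 6)

### C.1 Upper Bound

**• Prediction error.** Let $e_t:=\mu_t-\hat\mu_t$, and let $\theta_t$ be $\mu_t$ rounded to the grid. Define $Z_t$ and $h_t$ by the sums in Lemma 7, with $\mu_t$ as the true model. Then (3) and (4) still hold, and
$$-\log Z_t\le\log\frac{\tilde\pi_t(\theta_t)}{\pi_t(\theta_t)}+\frac{|Y_t-\mu_t(a_t)|+1}T.$$
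With probability at least $1-2/T$, every $|Y_t-\mu_t(a_t)|$ is at most $2\sqrt{\log T}$. Two unit Gaussians at distance $d\le1$ have $H^2=1-e^{-d^2/8}\ge d^2/9$. By Jensen's inequality,
$$\sum_t\sum_aq_t(a)e_t(a)^2=O((L+1)\log T).\tag{9}$$

**• Regret in one round.** For $d>0$, let $V_t(d):=\sum_ae_t(a)^2/(\hat\delta_t(a)+d)$. If $a^*$ is optimal in round $t$, the conditional expected regret is
$$r_t=e_t(a^*)-\hat\delta_t(a^*)+\sum_aq_t(a)\big(\hat\delta_t(a)-e_t(a)\big).$$
By AM-GM, $|e_t(a)|\le\hat\delta_t(a)+d+V_t(d)/4$. Also $\sum_aq_t(a)\hat\delta_t(a)\le\varepsilon$, and $q_t(a)\ge\varepsilon/(K(\hat\delta_t(a)+\varepsilon))$ for every arm. So for all $d\ge\varepsilon$,
$$r_t\le4d+V_t(d),\qquad V_t(d)\le\frac K\varepsilon\sum_aq_t(a)e_t(a)^2.\tag{10}$$

**• Concentration.** Write $X_t=u_t\zeta_t$, where $\zeta_t:=(Y_t-\hat\mu_t(a_t))^2-1$. Then
$$\mathbb E_tX_t=V_t(D),\qquad u_t\le K/\varepsilon,\qquad\mathbb E_tu_t^2\le K^2/(\varepsilon D).$$
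Since $|e_t(a)|\le1$, we have $\mathbb E_t[\zeta_t^2e^{|\zeta_t|/4}\mid a_t]\le c_0$ for an absolute constant $c_0$.

Take the predictable rate $\eta:=1/(4KTD)$. Since $n_\ell D\ge1$, it satisfies $\eta u_t\le1/4$. The inequality $e^y\le1+y+y^2e^{|y|}$ then gives
$$\mathbb E_te^{\pm\eta X_t}\le\exp\big(\pm\eta V_t(D)+c_0\eta^2K^2/(\varepsilon D)\big).$$
As in B.2, with probability at least $1-2/T$, every interval $I$ inside an episode satisfies
$$\Big|\sum_{t\in I}(X_t-V_t(D))\Big|\le\frac{c_0KT}{4n_\ell D^2}+12KTD\log T\le C_2TD\log T.\tag{11}$$
Here $C_2:=K(c_0+12)$, and we used $n_\ell D^3\ge1$.

**• Summing.** At a restart, (11) shows that the episode has $\sum_tV_t(D)\ge C_2n_\ell\log T$. By (9) and (10), this forces $n_\ell^2=O((L+1)T)$. The largest budget is therefore $\bar n=O(n+\sqrt{LT})$.

We now bound $\sum_tr_t$ in two ways. First, (9) and (10) with $d=\varepsilon$ give $4\bar n+O((L+1)(T/n)\log T)$.

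Second, consider an episode with $n_\ell<T$ and omit its last round. The test has not fired, so (11) gives $\sum_tV_t(D)\le3C_2TD\log T$. By (10) with $d=D$, the episode contributes $O((n_\ell+Tn_\ell^{-1/3})\log T)$. This is trivially true when $n_\ell=T$ as well. The total is $O((\bar n+Tn^{-1/3})\log T)$.

Take the smaller of the two bounds and use $T/n\le n$. Finally, gaps lie in $[0,1]$, so $\mathbf R_T\le2\sum_tr_t+\log T$ with probability at least $1-1/T$. ∎

### C.2 Lower Bound

Assume $L\ge1$. Appendix A.1, applied to a subclass of two models that is not self-identifiable, gives $\mathcal R(L)=\Omega(\sqrt{LT})$.

Put $\lambda:=\log T$ and $\tau:=\lambda^{-2}$. Let $J$ be the least nonnegative integer with
$$\Delta:=\tau2^{-J-1}\le\lambda^{-6}(L\wedge n^{2/3})/n.$$
Then $\Delta$ is at least half the right side, and $J+1\le2\lambda$. It suffices to prove $\mathcal R(L)=\Omega(T\Delta)$.

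Let $m:=\lceil8n/\Delta\rceil\le9n/\Delta$. If $m>T/2$, then $(T\Delta)^2\le18\,Tn\Delta\le18\,LT$ and we are done. So assume $m\le T/2$.

Arm 1 has mean $1/2+\Delta$, arm 2 has mean $1/2+x$, and any other arms have mean $0$. The *null* environment has $x=0$ throughout. Let $N$ count the rounds in which arm 1 is not played. Under the null, $\mathbb P(N\ge m)\le1/8$.

*Stage $i$* consists of the rounds preceded by exactly $i$ pulls of arm 2. Let $z_i$ be the reward ending that stage, minus $1/2$. Call a sequence of $z_i$ *typical* if every sum of $u$ consecutive terms has absolute value at most $3\sqrt{u\lambda}$. Under the null, the observed sequence is typical with probability $1-o(1)$.

**• Construction.** For $0\le j\le J$, *level $j$* consists of the two points $\pm d_j$, where
$$d_j:=\tau2^{-j},\qquad w_j:=4^{j-J}/8,\qquad v:=w_jd_j^2=\Delta^2/2.$$
We define laws $\nu_i$ on $\{0,\pm d_0,\dots,\pm d_J\}$ as functions of $z_0,\dots,z_{i-1}$. Let $\nu_0^-$ be the point mass at $0$. For $i\ge1$, let $\nu_i^-$ be the Bayes update
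$$\nu_i^-(x):=\nu_{i-1}(x)\,e^{xz_{i-1}-x^2/2}/\rho_{i-1},$$
where $\rho_{i-1}$ is the normalizer.

To obtain $\nu_i$ from $\nu_i^-$, *reset* each level $j$ for which $4^j$ divides $i$, in decreasing order of $j$. Let $\sigma_j$ denote the current contribution of levels $j,\dots,J$ to the mean, with $\sigma_{J+1}=0$. A reset of level $j$ puts masses $\frac12(w_j\mp\sigma_{j+1}/d_j)$ on $\pm d_j$, which makes $\sigma_j=0$. The remaining mass goes to $0$. Level $0$ is reset at every stage, so every $\nu_i$ has mean zero.

**Lemma 8.** While the observed sequence is typical, all these masses are nonnegative. Moreover, the mass of each nonzero point stays within a factor $2$ of its value at its latest reset.

*Proof.* We use induction on the stage. Stage $0$ is immediate. By the hypothesis, each earlier $\nu_i$ has
$$\sum_x\nu_i(x)x^2\le2(J+1)v\le4\lambda v.\tag{12}$$
Let $S$ be a sum of $u\le4^j$ consecutive observations, and let $x$ lie in level $j$. Then
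$$|xS-ux^2/2|\le4|x|\sqrt{u\lambda}\le4\tau\sqrt\lambda=o(1).\tag{13}$$
Using (13) with $u=1$, the zero mean of $\nu_i$, and $|e^y-1-y|\le y^2$, we get
$$|\rho_i-1|\le17\lambda\sum_x\nu_i(x)x^2\le68\lambda^2v.$$
Since $4^Jv=\tau^2/8$, any product of at most $4^J$ normalizers is $1+o(1)$. Level $j$ undergoes at most $4^j$ updates between resets, so (13) proves the factor-$2$ claim. In particular, the nonzero points have total mass at most $2\sum_jw_j\le1/3$, so the mass at $0$ is nonnegative.

It remains to check that $|\sigma_{j+1}|\le w_jd_j$ when level $j$ is reset. This is clear if $j=J$ or if level $j+1$ has just been reset. Otherwise, level $j+1$ was last reset at a stage $i'$ that is $u<4^{j+1}$ stages earlier, and $\sigma_{j+1}$ was zero then. No higher level has been reset since. Let $S$ be the sum of the intervening observations, and sum over the points of levels above $j$. By (12) and (13),
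$$|\sigma_{j+1}|\le2\sum_x|x|\,\nu_{i'}(x)\,\big|e^{xS-ux^2/2}-1\big|\le16\sqrt{u\lambda}\cdot4\lambda v\le128\lambda^{3/2}2^jv.$$
For large $T$, this is at most $\lambda^22^jv=w_jd_j$. ∎

The adversary draws its initial shift from $\nu_0$. On entering stage $i\ge1$, it moves the shift using a maximal coupling of $\nu_i^-$ and $\nu_i$. It *stops*, setting $x=0$ permanently, when stage $m$ begins or the sequence becomes atypical.

Rewards of other arms do not depend on $x$, and the coupling depends only on past observations. By induction, until the stop, the shift in stage $i$ has law $\nu_i$ conditional on the agent's past and its current action.

**• The agent does not notice.** Before the stop, the conditional law of $z_i$ is a Gaussian mixture with mixing law $\nu_i$. For independent $x,x'\sim\nu_i$, its $\chi^2$ divergence from $N(0,1)$ is
$$\mathbb E\,e^{xx'}-1\le(\mathbb Ex)^2+(\mathbb Ex^2)^2\le4\lambda^2\Delta^4.$$
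By the chain rule, the KL divergence of the agent's history from the null is at most $4m\lambda^2\Delta^4\le36\lambda^2n\Delta^3=o(1)$. So with probability at least $3/4$, the sequence is typical and $N<m$. On this event the adversary never stops, and arm 1 is played at least $T/2$ times.

**• There are few changes.** Before the stop, the conditional probability of a change on entering stage $i$ is the total variation distance between $\nu_i^-$ and $\nu_i$. By Lemma 8, this is at most $3\sum_{j:\,4^j\mid i}w_j$. The expected number of changes before the stop is therefore at most
$$3m\sum_{j=0}^Jw_j4^{-j}\le3\lambda^5m\Delta^2\le27L/\lambda.$$
The actual adversary freezes the shift after $L$ changes. By Markov's inequality, this alters the experiment before the stop with probability at most $27/\lambda$.

**• Regret is large.** Before the stop, Lemma 8 gives $\nu_i(d_J)\ge w_J/4=1/32$. When $x=d_J=2\Delta$, arm 1 has gap $\Delta$. Hence
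$$\mathcal R(L)\ge\Delta T\Big(\frac1{32}\cdot\frac12\cdot\frac34-\frac{27}\lambda\Big)=\Omega(T\Delta).\qquad∎$$
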